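# Private Voting Against Concentrated Path Bias Attacks in Tor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Middle relays in Tor can look for path bias attacks by casting differentially private votes on each guard-exit pair. But the attacking guard sees the middle relay of every circuit, so it can choose which voters witness the attack. We determine how the smallest detectable attack then depends on the number of options on the ballot. In our model, $M$ relays vote once, using private coins and their own count for the pair. Ballots are $\epsilon$-differentially private with $\epsilon\le1$, legitimate counts are independent and at most $1/\epsilon$, and the error probability is a small constant. Suppose that no relay lies and the attack may be concentrated at will. The detection threshold is then of order $M/\epsilon$ circuits with two options, $\sqrt{M\ln M}/\epsilon$ with three, $\sqrt{M\ln\ln M}/\epsilon$ with four, and so on. Reaching the optimal order $\sqrt M/\epsilon$ takes $\log^*M-O(1)$ options. We also prove matching bounds when some relays lie and the attack is capped at $T\ge1/\epsilon$ circuits per relay.

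**Keywords:** differential privacy, distributed detection, voting, Tor

## 1 Introduction

In a path bias attack, a malicious guard rejects circuits until the client picks a colluding exit [4]. Watson, Mediratta, Elahi and Sarkar [17] detect this attack from private counts kept by middle relays. Since a middle relay may lie about its count, they also propose voting: each relay tests its own data and submits a yes or a no.

Their analysis of voting assumes that every honest relay is likely to notice an attack. However, the guard is the node that extends the circuit to the middle relay, and it can reject circuits on that basis too. It may spread the attack thinly over all voters, pile it on a few, or do anything in between. We ask what a ballot must look like to catch all these attacks at once.

**Our Contributions.** Let $\ell_0(x)=x$ and $\ell_{j+1}(x)=\max\{1,\ln\ell_j(x)\}$. Suppose that a ballot has $A$ options, that $q$ relays may lie, and that at most $T\ge1/\epsilon$ circuits can be diverted through any one relay. For the model in the abstract, which Section 3 makes precise, the smallest detectable attack has size

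$$\Theta\!\left(\frac1\epsilon\sqrt{M\,\ell_{A-2}(\min\{\epsilon T,M\})}+qT\right)\tag{1}$$

(Theorem 8). Each extra option adds one logarithm. The lower bound allows different ballots at different relays and any counting rule. The upper bound compares a Laplace-noised count with thresholds that grow like a tower.

We also find the exact leading constant when traffic is sparse and lies are a lower-order effect (Theorem 9). Finally, for finite $T$ and $q\ge1$, two options become optimal if public coins are drawn after the attack (Theorem 10).

**Motivations.** The same question arises whenever monitors summarize private counts by a few alert levels and an adversary decides where its activity lands. Our bounds say how many levels are needed and where to put them.

## 2 Background

### 2.1 Differential Privacy and Notation

A randomized map $W$ from counts to ballots is $\epsilon$-differentially private [9] if $W(y\mid x)\le e^\epsilon W(y\mid x')$ whenever $|x-x'|=1$. To hide $k$ circuits, as in [17], one divides $\epsilon$ by $k$.

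Let $Z$ have density $e^{-|z|}/2$ and distribution function $F$. Any function of $\epsilon x+Z$ is $\epsilon$-differentially private. For all $u$ we have $1-e^{-u}/2\le F(u)\le e^u/2$, with equality on the right for $u\le0$.

We write $\kappa(w)=(e^w-1)/w$. This function is increasing and lies in $[1,2)$ on $(0,1]$. For $C,x\ge1$ we have $\ell_j(Cx)\le C\ell_j(x)$, and also $\ell_j(x^2)\le2\ell_j(x)$ if $j\ge1$.

### 2.2 Related Work

#### 2.2.1 Measurement and Attacks on Tor

PrivEx [10] and HisTor$\epsilon$ [13] collect private statistics from relays, and the latter limits the influence of dishonest ones. Danner *et al.* [7] detect selective denial of service by probing. The closest work is Section 6.3.2 of [17], which analyses binary votes that are each correct with a given probability.

#### 2.2.2 Local Privacy with Short Messages

Locally private counting has error $\Omega(\sqrt M/\epsilon)$ [3, 5], and corrupt parties can exploit local noise [6]. These bounds do not depend on the message alphabet. Bassily and Smith [2] use public coins to compress locally private reports to one bit. Without public coins, Acharya and Sun [1] show that optimal heavy hitter estimation needs logarithmically many bits. That result concerns estimating many frequencies. We test one sum, and find that the required alphabet is unbounded but grows only as $\log^*M$.

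#### 2.2.3 Distributed Detection

Detection from quantized reports has been studied with identically distributed observations [16], with Byzantine sensors [14], and with a common unknown signal [15]. Here the attacker divides the signal among the sensors. We borrow random sparse alternatives and the second moment method from Ingster [11]. Counting exceedances at several thresholds is the idea behind higher criticism [8]. We know of no earlier hierarchy of the form (1).

## 3 Threat Model

Fix a guard-exit pair. Relay $i\in\{1,\dots,M\}$ counts $X_i+a_i$ circuits for this pair. The legitimate counts $X_i$ are independent and have known distributions, which may differ.

The attacker sees the $X_i$ and chooses integers $0\le a_i\le T$, before any honest relay tosses its coins. The *size* of the attack is $\sum_ia_i$. The cap $T$ is an integer or $\infty$, and models the limited patience of clients. With or without an attack, the adversary may also replace up to $q\le M$ ballots.

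**Definition 1 (Voting Scheme).** *Each relay applies its own $\epsilon$-differentially private map to its count, with independent private coins, and casts one of $A\ge2$ options. The aggregator applies any randomized rule to the list of ballots to decide whether to raise an alarm.*

**Definition 2 (Detection Threshold).** *A scheme detects $\Delta$ if it raises a false alarm with probability at most $\beta$, and misses with probability at most $\beta$ against every attacker whose attack always has size at least $\Delta$. Let $\Delta_A$ be the least integer that some scheme detects.*

Throughout, $0<\epsilon\le1$, $\epsilon T\ge1$, and $\beta\in(0,1/4]$ is fixed. Hidden constants depend only on $\beta$. We read $qT$ as $0$ when $q=0$.

Upper bounds assume **light traffic**: $X_i\le1/\epsilon$ for all $i$. Lower bounds do not need this assumption.

## 4 The Concentrated Path Bias Attack

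Consider first the majority rule used as an example in [17].

**Observation 3.** *Suppose the aggregator samples $100$ relays uniformly and raises an alarm on more than $50$ yes votes. Suppose each relay votes yes with probability at most $0.1$ on its legitimate count. Then an attack confined to a fixed fifth of the relays is detected with probability below $10^{-4}$, whatever its size.*

*Proof.* Even if all attacked relays vote yes, the average probability of a yes is at most $0.28$. By Maclaurin's inequality, the moment generating function of the tally at positive arguments is at most that of $\mathrm{Bin}(100,0.28)$. Hoeffding's bound gives $e^{-200(0.22)^2}<10^{-4}$. □

Such an attack can be large. With $200$ retries, an exit of weight $1\%$ and a fifth of the middle bandwidth, a guard captures $1-0.998^{201}\approx33\%$ of its circuits. This does not contradict Lemma 11 of [17], because the attack violates that lemma's hypothesis.

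### 4.1 Effectiveness Against Any Ballot

An option cast with probability $1/u$ hides about $\sqrt{M/u}$ extra votes in its normal fluctuations. Privacy keeps an option of probability $e^{-w}$ rare until about $w/\epsilon$ circuits have been added. So the attacker looks for a gap between the probabilities of two options. It saturates the commoner option and leaves the rarer one quiet. A short ballot must have such a gap.

Fix a relay. Let $P$ and $P_a$ be the laws of its ballot on the counts $X_i$ and $X_i+a$. Put $R_a=P_a/P$ and $\chi(a)=\mathbb E_P(R_a-1)^2$. Privacy gives $e^{-\epsilon a}\le R_a\le e^{\epsilon a}$. Let $\Psi(w)=we^w$, and let $\Psi^{(j)}$ be its $j$-fold iterate.

**Lemma 4 (Blind Spot).** *Let $1\le a_0\le1/\epsilon$ be an integer and $\kappa=\kappa(\epsilon a_0)$. Then $\chi(a_0)\le4(\epsilon a_0)^2$. Moreover, if $V>0$ and $\Psi^{(A-2)}(\kappa V+15)\le\epsilon T<\infty$, then some integer $a\in[a_0,T]$ satisfies*

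$$\chi(a)\le\frac{(\epsilon a)^2}{V},\tag{2}$$

$$\mathbb E_P\Big[(R_a-1)^2;\ R_a-1>\epsilon a\big(2+\tfrac{\epsilon T}V\big)\Big]\le\frac{(\epsilon a)^2}{V^2}.\tag{3}$$

*Proof.* We have $|R_{a_0}-1|\le\kappa\epsilon a_0$. This proves the first claim, and shows that (3) holds for $a=a_0$.

Order the options so that their probabilities under $P$ are $p_1\ge\dots\ge p_A$, and let $\rho_j=\sum_{y>j}p_y$. The change in $p_1$ is minus the total change in the other probabilities. Hence

$$\chi(a_0)\le(\kappa\epsilon a_0)^2\Big(\rho_1+\frac{\rho_1^2}{1-\rho_1}\Big)=(\kappa\epsilon a_0)^2\frac{\rho_1}{1-\rho_1}.$$

If $\rho_1<\theta_1:=1/(1+\kappa^2V)$, then $a=a_0$ satisfies (2) and we are done.

Otherwise set $b_1=\kappa V+15$, $b_{j+1}=\Psi(b_j)$ and $\theta_{j+1}=e^{-2b_j-2}$. We claim that $\theta_j-\theta_{j+1}\ge V/b_j^2$ for all $j$. For $j=1$, since $b_1^2\ge V(\kappa^2V+30)$,

$$\theta_1-\frac V{b_1^2}\ge\frac{29}{(\kappa^2V+1)(\kappa^2V+30)}\ge\frac{29}{4b_1^2}\ge\theta_2 .$$

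For $j\ge2$, since $b_{j-1}\ge\max\{V,15\}$, we have $V/b_j^2\le e^{-2b_{j-1}}/15\le\theta_j/2$. Also $\theta_{j+1}\le\theta_j/2$, so the claim follows.

Let $j$ be the largest index with $\rho_j\ge\theta_j$. Since $\rho_A=0$, we have $j\le A-1$ and so $b_j\le\epsilon T$. By maximality $\rho_{j+1}<\theta_{j+1}$, and therefore $p_{j+1}=\rho_j-\rho_{j+1}\ge V/b_j^2$. Take $a=\lceil b_j/\epsilon\rceil$, which lies in $[a_0,T]$.

The options $y\le j+1$ have $R_a\le b_j^2/V$, so they contribute at most $b_j^2/V$ to $\mathbb E_PR_a^2=\mathbb E_{P_a}R_a$. The others contribute at most $e^{2b_j+2}\rho_{j+1}\le1$. As $\chi(a)=\mathbb E_PR_a^2-1$, this gives (2).

Finally, $b_j^2\le\epsilon a\cdot\epsilon T$, so the event in (3) contains only options $y>j+1$. These contribute at most $1\le(\epsilon a)^2/V^2$. □

**The attack.** Choose $m>0$ with $\epsilon m\le1/2$ and put $a_0=\lceil m\rceil$, so that $\epsilon a_0\le1$. Let $a_i^*$ be the blind spot of relay $i$. Independently for each $i$, divert $a_i^*$ circuits through relay $i$ with probability $m/a_i^*$, and none otherwise.

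The size of this attack has mean $Mm$ and variance at most $Mm\max_ia_i^*$. The likelihood ratio of the ballots, relative to no attack, is

$$L=\prod_i(1+\xi_i),\qquad \xi_i=\frac m{a_i^*}\big(R_{a_i^*}-1\big).$$

Without an attack the $\xi_i$ are independent and centered, and $\mathbb E\xi_i^2\le(\epsilon m)^2/V$ by (2). The two error probabilities of any test sum to at least $\mathbb E\min\{1,L\}$. So a scheme that detects $\Delta$ must satisfy

$$\mathbb E\min\{1,L\}\le2\beta+\Pr[\text{size}<\Delta].\tag{4}$$

**Theorem 5.** *With $\Lambda=\ell_{A-2}(\min\{\epsilon T,M\})$, we have $\Delta_A=\Omega(\sqrt{M\Lambda}/\epsilon+qT)$.*

The proof is in Appendix A.1.

## 5 Detection Scheme

**Overview.** Each relay reports which thresholds its noisy count exceeds. The aggregator gives each option a score and adds the scores. We choose the scores so that each diverted circuit, wherever it is placed, adds at least $\epsilon$ to the expected total.

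### 5.1 Statistical Test at the Aggregator

Let $S:\mathbb R\to[0,B]$ be nondecreasing. A relay with count $x$ receives the score $S(\epsilon x+Z_i)$, where the $Z_i$ are independent copies of $Z$. The score may also depend on a public coin, independent across relays and drawn after the attack. Put $g(t)=\mathbb ES(t+Z)$. We require

$$g(s+\epsilon a)-g(s)\ge\epsilon a\qquad\text{for } s\in[0,1],\ a\in\{1,\dots,T\}.\tag{5}$$

Let $N=\sum_iS(\epsilon X_i+Z_i)$ and $\mu=\mathbb EN$. The aggregator raises an alarm if the reported total exceeds $\mu+u+qB$.

**Lemma 6.** *Assume light traffic and (5). Let $0<\eta<1$ and $(1-\eta)\epsilon\Delta>2u+2qB$. A false alarm has probability at most $\Pr[N>\mu+u]$. For any attacker, the probability that the attack respects the cap, has size at least $\Delta$ and is missed is at most*

$$\Pr[N<\mu-u]+\frac{B}{\eta^2\epsilon\Delta}.$$

*In particular, the scheme detects some $\Delta$ with $\epsilon\Delta=O(\sqrt{\operatorname{Var}N}+(q+1)B)$.*

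*Proof.* Lies move the total by at most $qB$, which gives the first claim.

Under attack the honest total is $N+D$. Condition on the $X_i$ and $a_i$, and suppose that the attack respects the cap and has size at least $\Delta$. Then $D$ is a sum of independent variables in $[0,B]$. By (5), $\mathbb ED\ge\epsilon\Delta$, and $\operatorname{Var}D\le B\,\mathbb ED$. By Chebyshev's inequality, $D<(1-\eta)\epsilon\Delta$ has probability at most $B/(\eta^2\epsilon\Delta)$. If neither this event nor $N<\mu-u$ occurs, the alarm is raised.

For the last claim take $\eta=1/2$ and $u=\sqrt{2\operatorname{Var}N/\beta}$. □

### 5.2 Basic Algorithm

Let $T<\infty$. The map $\Phi(w)=e^w/w^2$ is increasing on $[8,\infty)$ and satisfies $\Phi(w)\ge5.8w$ there. Note that $46<\Phi(8)<47$.

1. Start from $\max\{8,\epsilon T\}$. Apply $\Phi^{-1}$ repeatedly, stopping after $A-2$ steps or when the value is below $\Phi(8)$. List all the values, including the initial one, as $8\le w_1<\dots<w_d$. Thus $d\le A-1$. Put $w_0=\epsilon$.
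2. For $j=1,\dots,d$ set
$$c_j=w_j+4,\qquad\kappa_j=\kappa(w_{j-1}),\qquad\tau_j=\ln(c_j\kappa_j/2).$$
3. A relay with count $x$ reports how many of the thresholds $\tau_j$ lie below $\epsilon x+Z$.
4. The aggregator uses the score $S(y)=\sum_jc_j\mathbf 1[y>\tau_j]$.

The ballot is $\epsilon$-differentially private and has at most $A$ options. Threshold $j$ covers the relays with $\epsilon a_i\in[w_{j-1},w_j]$.

**Lemma 7.** *This construction has the following properties.*

*(a) $w_1\le47\,\ell_{A-2}(\epsilon T)$. For fixed $A$, $w_1\sim\ell_{A-2}(\epsilon T)$ as $\epsilon T\to\infty$.*

*(b) $S\le16\epsilon T$.*

*(c) Condition (5) holds.*

*(d) $\mathbb ES(\epsilon X_i+Z)^2\le\mathbb Ee^{\epsilon X_i}\,\big(1+\sqrt{c_1/\kappa(\epsilon)}\big)^2$.*

See Appendix A.1 for the proof. Under light traffic, Lemmas 6 and 7 give

$$\epsilon\Delta_A=O\Big(\sqrt{M\ell_{A-2}(\epsilon T)}+(q+1)\epsilon T\Big).\tag{6}$$

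## 6 Enhanced Detection Algorithm

### 6.1 A Veto Option

When $q=0$ and $T$ is very large, the last term of (6) is unnecessary. It disappears if one option is a veto that raises the alarm by itself. This gives our main result.

**Theorem 8.** *Under light traffic, for all $A\ge2$, $M$, $q$ and $T\ge1/\epsilon$,*

$$\Delta_A=\Theta\!\left(\frac1\epsilon\sqrt{M\,\ell_{A-2}(\min\{\epsilon T,M\})}+qT\right).$$

*In particular, for $q=0$ and $T=\infty$, we have $\Delta_A=O(\sqrt M/\epsilon)$ if and only if $A\ge\log^*M-O(1)$.*

The basic algorithm also attains the best leading constant. Let $z_\beta$ be the upper $\beta$-quantile of the standard normal distribution.

**Theorem 9.** *Fix $A$ and let $M\to\infty$, with $\epsilon,T,q$ allowed to vary. Assume light traffic and $\frac\epsilon M\sum_i\mathbb EX_i\to0$. Suppose that either*

*(a) $\epsilon T\to\infty$ and $(q+1)\epsilon T=o(\sqrt{M\Lambda})$, where $\Lambda=\ell_{A-2}(\epsilon T)$; or*

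*(b) $A\ge3$, $q=0$, $T=\infty$, and $\Lambda=\ell_{A-2}(\sqrt M)$.*

*Then*

$$\Delta_A=(2z_\beta+o(1))\sqrt{\frac{M\Lambda}{\epsilon(e^\epsilon-1)}}.$$

Both theorems are proved in Appendix A.1.

### 6.2 Choosing the Question After the Attack

The attack in Section 4.1 needs to know each relay's ballot in advance. An extra broadcast at the end of the epoch takes this knowledge away. We use random thresholds, a standard device in one-bit estimation (see, for example, [12]).

**Theorem 10.** *Allow ballots to depend on public coins drawn after the $a_i$ are fixed, with privacy required for every value of the coins. Assume light traffic, $T<\infty$ and $q\ge1$. Then the detection threshold is $\Theta(\sqrt M/\epsilon+qT)$ for every $A\ge2$.*

*Proof.* Steps 1 and 2 in the proof of Theorem 5 choose the $a_i$ without reference to the ballots. They apply to each value of the coins, and averaging gives the lower bound.

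For the upper bound let $H=\epsilon T+1\ge2$. Give each relay an independent public threshold $U\ge0$ with density

$$f(\tau)=\frac{e^{-\tau/2}}4+\frac{\mathbf 1[\tau\le H]}{2H}.$$

The relay votes yes if $\epsilon x+Z>U$. A yes scores $4\cdot\mathbf 1[U\le H]/f(U)\le8H$, and a no scores zero.

Then $g(t)=4\int_0^HF(t-\tau)\,d\tau$. For $t\in[0,H]$ we get $g'(t)=4\Pr[t-H<Z\le t]\ge2(1-1/e)>1$, so (5) holds. Without an attack, each score has second moment at most $16\int_0^\infty\frac12e^{1-\tau}\cdot4e^{\tau/2}\,d\tau=64e$. Now apply Lemma 6. □

## 7 Practical Considerations in Tor

**Parameters in practice.** The choices $\epsilon=0.1$ and $k=6$ in [17] correspond to $\epsilon=1/60$ here. A Poisson count with mean at most $10$ exceeds $60$ with probability at most $2^{-60}$. At such loads, light traffic holds up to a negligible addition to $\beta$.

With $r$ retries, a guard can multiply the load on a small set of relays by about $r+1$. A mean load of $4$ and $r=200$ suggest $\epsilon T\approx13$. The factor $\sqrt{\ell_{A-2}(\epsilon T)}$ is then about $3.6$, $1.6$ and $1$ for two, three and four options. These figures ignore constants, and we have not run simulations.

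**Sample sizes.** Suppose a pair has probability $p$ and the attacker wants a relative gain $\phi$. In $n$ circuits the attack has size $\phi np$, so detection needs $n\ge\Delta_A/(\phi p)$. With $q=0$ and no cap, this is $\Omega(M/(\epsilon\phi p))$ for every binary voting scheme in our model.

**Limitations.** Our lower bounds concern a single round of locally private ballots, each computed from one pair's count. They do not cover secure aggregation, or tests that also use the missing circuits of other pairs. We have not determined the threshold for heavy traffic or for approximate differential privacy.

## 8 Conclusion

A guard that selects its exit can also select the relays that observe it. Against such a guard, with no cap and no lying relays, binary private voting in light traffic loses a factor of order $\sqrt M$ in the size of detectable attacks. A third option reduces the loss to $\sqrt{\ln M}$, and every further option adds one logarithm. These rates are optimal in our model.

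## A Appendix

### A.1 Proofs of theoretical results

**Proof of Theorem 5:**

*Step 1: $\Delta_A>qT$.* The attacker diverts $T$ circuits through each of $q$ corrupt relays and replaces their ballots by samples from their no-attack laws. The aggregator's view has the same law as with no attack. If $T=\infty$ and $q\ge1$, this works for attacks of every size.

*Step 2: $\Delta_A=\Omega(\sqrt M/\epsilon)$.* Run the attack of Section 4.1 with $\epsilon m=\frac13\sqrt{V/M}$, where $V\le M$. Then $\mathbb E(L-1)^2\le e^{1/9}-1$, so

$$\mathbb E\min\{1,L\}=1-\tfrac12\mathbb E|L-1|>4/5.$$

If $\max_ia_i^*\le Mm/16$, Chebyshev's inequality gives $\Pr[\text{size}<Mm/2]\le1/4$. Since $2\beta+1/4<4/5$, inequality (4) shows that

$$\max_ia_i^*\le\frac{\sqrt{MV}}{48\epsilon}\quad\Longrightarrow\quad\Delta_A>\frac{\sqrt{MV}}{6\epsilon}.\tag{7}$$

By the first claim of Lemma 4 we may take $V=1/4$ and $a_i^*=a_0\le m+1$. The hypothesis of (7) then holds for $M\ge10^4$.

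For smaller $M$, divert $\lfloor1/\epsilon\rfloor$ circuits through one relay. By privacy this is missed with probability at least $3/(4e)>\beta$. So $\Delta_A\ge1/\epsilon$, which suffices.

*Step 3: large $\Lambda$.* By Step 2 we may assume that $\Lambda$ exceeds a large absolute constant. Let $x=\min\{\epsilon T,M\}$. Put $y=x$ if $A=2$, and $y=\sqrt x$ otherwise. With $\gamma=10^{-5}$, set

$$T'=\lfloor\gamma y/\epsilon\rfloor\le T,\qquad V=\ell_{A-2}(\epsilon T')/8\le M.$$

Since $\epsilon T'\ge\gamma y/2\ge1$, we have $V\ge\gamma\Lambda/32\ge8$. In particular $\kappa V+15\le4V$.

From $2\Psi(w)\le e^{2w}$, induction gives $2\Psi^{(j)}(w)\le\exp^{(j)}(2w)$. Hence $\Psi^{(A-2)}(4V)\le\exp^{(A-2)}(8V)=\epsilon T'$, and Lemma 4 applies with cap $T'$.

It remains to check that $\epsilon T'\le\sqrt{MV}/48$. For $A=2$ this follows from $\epsilon T'=8V\le\gamma M$. For $A\ge3$ it follows from $\epsilon T'\le\gamma\sqrt M$. Now (7) gives $\Delta_A=\Omega(\sqrt{M\Lambda}/\epsilon)$. □

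**Proof of Lemma 7:**

(a) If the recursion stops early, then $w_1<47$. Otherwise it makes $A-2$ steps from a value at most $47\ell_0(\epsilon T)$. For $w\ge8$ we have $w\le2.1\ln\Phi(w)$. So one step takes a value at most $47\ell_j(\epsilon T)$ to a value at most $47\ell_{j+1}(\epsilon T)$. The asymptotic claim follows from $\Phi^{-1}(v)\sim\ln v$.

(b) Since $c_j\le1.5w_j$ and $w_{j+1}\ge5.8w_j$, we have $\sum_jc_j\le2w_d\le16\epsilon T$.

(c) Fix $s\in[0,1]$. Each $t=\epsilon a$ lies in some interval $[w_{j-1},w_j]$. Every threshold contributes a nonnegative gain, so it suffices to show that on this interval

$$G(t):=c_j\big(F(s+t-\tau_j)-F(s-\tau_j)\big)\ge t.$$

First, $\tau_j\ge w_{j-1}+1$. For $j=1$ this holds because $e^{\tau_1}\ge6\kappa(\epsilon)\ge6e^{\epsilon/2}$. For $j\ge2$ it holds because $e^{\tau_j}\ge2.9(e^{w_{j-1}}-1)$. Thus $t_0:=\tau_j-s\ge w_{j-1}$.

For $w_{j-1}\le t\le t_0$ we have

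$$G(t)=\frac{e^s(e^t-1)}{\kappa_j}=e^s\,t\,\frac{\kappa(t)}{\kappa(w_{j-1})}\ge t.$$

On $[t_0,\infty)$ the function $G$ is concave, so it remains to check $t=w_j$. We have $1\le\kappa_j\le w_j^2$, and $(w+4)^2w^2e^{-w}\le4$ for $w\ge8$. Therefore

$$G(w_j)\ge c_j-\frac{c_j^2\kappa_je^{-w_j}}4-\frac e{\kappa_j}\ge c_j-1-e\ge w_j.$$

(d) We have $\Pr[\epsilon X_i+Z>\tau_j]\le\mathbb Ee^{\epsilon X_i}/(c_j\kappa_j)$, with equality under light traffic. By Minkowski's inequality,

$$\|S(\epsilon X_i+Z)\|_2\le\sqrt{\mathbb Ee^{\epsilon X_i}}\ \sum_j\sqrt{c_j/\kappa_j}.$$

For $j\ge2$, the relation $w_j=\Phi(w_{j-1})$ gives $c_j/\kappa_j\le1.1/w_{j-1}$. The terms with $j\ge2$ therefore sum to at most $2\sqrt{1.1/8}<1$. □

**Proof of Theorem 8:**

The lower bound is Theorem 5. Let $\Lambda$ be as in that theorem.

Suppose $q\ge1$. If $\epsilon T\le M$, then (6) is the claim. If $\epsilon T>M$, the first term of (6) is at most $\epsilon T$, and the claim follows again. If $q=0$ and $\epsilon T\le\sqrt{M\Lambda}$, then $\epsilon T\le M$ and (6) also suffices.

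This leaves $q=0$ and $\epsilon T>\sqrt{M\Lambda}$. In this case $\Lambda=M$ if $A=2$, and $\Lambda\ge\ell_{A-2}(M)/2$ if $A\ge3$. So it is enough to achieve $\epsilon\Delta=O(\sqrt{M\ell_{A-2}(M)})$ with no cap.

Let a relay veto if $\epsilon x+Z>\tau^*:=1+\ln(M/\beta)$. Without an attack, some relay vetoes with probability at most $\beta/2$.

For $A=2$ use the veto alone. The function $t\mapsto-\ln F(\tau^*-t)$ is convex and nonnegative. Its derivative at $0$ is at least $e^{-\tau^*}/2=\beta/(2eM)$. So the probability of a miss is at most

$$\prod_iF(\tau^*-\epsilon a_i)\le\exp\Big(-\frac{\beta\epsilon\Delta}{2eM}\Big),$$

and $\epsilon\Delta=O(M)$ suffices.

For $A\ge3$ let $T'=\lceil(\tau^*+\ln(1/\beta))/\epsilon\rceil$, so that $\epsilon T'=O(\ell_1(M))$. Alongside the veto, run the basic algorithm with $A-1$ options, cap $T'$ and error $\beta/2$. This uses at most $A-1$ thresholds in all.

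If some $a_i>T'$, that relay vetoes with probability at least $1-\beta/2$. Lemma 6 covers all other attacks, with

$$\epsilon\Delta=O\Big(\sqrt{M\ell_{A-3}(\epsilon T')}+\epsilon T'\Big)=O\Big(\sqrt{M\ell_{A-2}(M)}\Big).\qquad\square$$

**Proof of Theorem 9:**

In both cases $\Lambda\to\infty$. Put $\sigma^2=M\Lambda/\kappa(\epsilon)$. We must show that $\epsilon\Delta_A\sim2z_\beta\sigma$.

*Upper bound in (a).* Since $\mathbb Ee^{\epsilon X_i}\le1+2\epsilon\mathbb EX_i$, Lemma 7 gives $\operatorname{Var}N\le(1+o(1))\sigma^2$.

The indicators in $S$ are increasing functions of one variable, so they are nonnegatively correlated. The first indicator has probability between $1/(c_1\kappa_1)$ and $e/(c_1\kappa_1)$. It therefore gives $\operatorname{Var}N\ge(1-o(1))\sigma^2$ by itself.

Scores are $O(\epsilon T)=o(\sigma)$, so $(N-\mu)/\sigma$ converges to a standard normal variable. Also $(q+1)B=o(\sigma)$. Fix $0<\eta<1/2$ and apply Lemma 6 with $u=(z_\beta+\eta)\sigma$ and $\epsilon\Delta=2u/(1-2\eta)$. Both errors are eventually below $\beta$. Now let $\eta\to0$.

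*Lower bound in (a).* Fix $0<h<2z_\beta$ and $0<\eta<1$. Run the attack of Section 4.1 with

$$V=(1-\eta)\Lambda/\kappa(\epsilon),\qquad\epsilon m=h\sqrt{V/M}.$$

Since $\Lambda\le\epsilon T=o(\sqrt{M\Lambda})$, we have $\epsilon m\to0$, and hence $\kappa(\epsilon a_0)/\kappa(\epsilon)\to1$. Since $\Psi^{-1}(x)\sim\ln x$, Lemma 4 applies for large $M$. Since $T=o(Mm)$, the size of the attack is $(1+o(1))Mm$ in probability.

Let $\delta=\epsilon m(2+\epsilon T/V)$, which tends to $0$. Always $\xi_i\ge-\epsilon m\ge-\delta$, so (3) gives

$$\sum_i\mathbb E[\xi_i^2;\ |\xi_i|>\delta]\le\frac{M(\epsilon m)^2}{V^2}=\frac{h^2}V\to0.$$

This is Lindeberg's condition. Every subsequence has a further subsequence along which $\sum_i\mathbb E\xi_i^2\to s^2$ for some $0\le s\le h$. Along it, $\sum_i\xi_i$ converges in law to $\mathcal N(0,s^2)$. In probability, $\sum_i\xi_i^2\to s^2$ and $\max_i|\xi_i|\to0$.

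Expanding the logarithm shows that $\ln L$ converges in law to $\mathcal N(-s^2/2,s^2)$. Thus

$$\mathbb E\min\{1,L\}\to2\Pr[\mathcal N(0,1)>s/2]\ge2\Pr[\mathcal N(0,1)>h/2]>2\beta.$$

By (4), $\epsilon\Delta_A\ge(1-o(1))h\sqrt{1-\eta}\,\sigma$. Let $h\to2z_\beta$ and $\eta\to0$.

*Case (b).* The cap $T'=\lceil\sqrt M/\epsilon\rceil$ satisfies the hypotheses of (a), with an asymptotically equal $\Lambda$. Since $\Delta_A$ is nondecreasing in the cap, the lower bound follows.

For the upper bound, use the scheme of (a) with cap $T'$, and also treat its top option as a veto. For large $M$ we have $d=A-1\ge2$, $w_d\sim\sqrt M$ and $\kappa_d\sim w_dw_{d-1}$. A false veto has probability at most $eM/(c_d\kappa_d)=O(1/w_{d-1})=o(1)$.

Since $\tau_d=O(\ln M)$, any relay with $a_i>T'$ vetoes with probability $1-o(1)$. Lemma 6 covers all other attacks, as in (a). □
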